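# Beyond Nesterov's Rate: The Iteration Complexity of Momentum Methods in Training Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated gradient method (NAG) trains randomly initialized deep linear networks in $\tilde O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number of the data. On a linear model, no method with predetermined coefficients does better. We determine how far this order can be improved on a network. For data of rank $r$ and $d$ outputs, the optimal iteration count of momentum methods with predetermined coefficients and layer-wise learning rates is $\tilde\Theta(\min\{\sqrt\kappa,\lceil r/d\rceil\})$. This holds at every depth $L\ge2$, for both fully-connected linear networks and linear ResNets, under their standard random initializations. When $r=O(d)$, the dependence on $\kappa$ drops to $\log\kappa$, which is optimal at fixed depth. When $r\le d$ and the ResNet has logarithmic depth, plain gradient steps on one layer at a time already achieve it. The gain is impossible for the linearized network.

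**Keywords:** Deep linear neural network; Momentum method; Iteration complexity; Lower bound

## 1 Introduction

Deep linear networks are the simplest layered, non-convex models whose training can be analyzed from a random start. When they are wide, gradient descent (GD) fits the data in $\tilde O(\kappa)$ iterations [2, 3]. Liu, Tao and Pan [1] proved that NAG contracts the residual at the rate $(1-1/(2\sqrt\kappa))^t$ on both fully-connected networks and ResNets. Related results for other momentum methods and initializations also stop at $\sqrt\kappa$ [4, 5].

For a linear model, $\sqrt\kappa$ is the limit. After $t$ iterations the residual is a polynomial of degree $t$ in the data covariance, so the Chebyshev bound applies. This argument does not transfer to a network. The gradient of one layer is multiplied by the other layers, and the degree can grow geometrically. We ask whether a method whose coefficients are fixed before seeing the data can exploit this growth.

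For the two architectures of [1], we prove the following.

1. A momentum method with a constant number of buffers converges in $\tilde O(\lceil r/d\rceil)$ iterations at every depth $L\ge2$ (Theorems 1 and 2). The condition number enters only through a logarithm. The initializations are those of [1], and the width requirements are weaker.
2. For ResNets with $d\ge r$ and logarithmic depth, positive gradient steps on one layer at a time achieve the same bound without momentum (Theorem 3).
3. Every gradient-based algorithm needs $\Omega(\min\{\sqrt\kappa\log(1/\epsilon),r/d\})$ iterations to reach a small error $\epsilon$, and the factor $\log\kappa$ cannot be avoided when $r=O(d)$ (Theorems 4 and 5).

Up to logarithms, the rate of [1] is therefore optimal exactly when $r\ge d\sqrt\kappa$. When $r=O(d)$, which includes square networks, it can be improved exponentially. We know of no earlier guarantee for such methods on these networks with $o(\sqrt\kappa)$ dependence on the data condition number.

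## 2 Related works

### 2.1 Momentum methods

We study the layer-wise version of the fixed-step first-order methods of Drori and Teboulle [6]. The $\sqrt\kappa$ barrier for quadratics goes back to Nemirovski and Yudin [7]. Braverman et al. [8] introduced a Wishart argument for randomized algorithms, and a rectangular variant appears in [11]. The sharp order $\sqrt\kappa\log(1/\epsilon)$ is proved in [9, 10] for one matrix-vector product per round. Theorem 4 adapts the argument of [8] to $d$ products per round, in dimension linear in the total number of products.

Our upper bounds use two classical tools: block Krylov methods [12] and Newton–Schulz orthogonalization [13]. Controlling a block Krylov basis through random perturbation is in the spirit of Peng and Vempala [14]. Block Krylov solvers invert data-dependent matrices. The new point here is that fixed scalar combinations of a network's gradients can do the same work.

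### 2.2 Deep linear networks

Wang et al. [4] obtained the $\sqrt\kappa$ rate for heavy ball with orthogonal initialization. Xu et al. [5] obtained it for NAG on narrow two-layer networks with unbalanced initialization. Arora et al. [15] interpreted depth as a preconditioner. Shin [16] analyzed training one layer at a time, and guarantees a factor $1-\Theta(1/\kappa)$ per layer update.

The whitening in Theorem 3 resembles the GD++ construction of von Oswald et al. [17] for the forward pass of a transformer. Abbe and Sandon [18] emulate algorithms by stochastic gradient descent on specially designed networks. Our networks and initializations are the standard ones.

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_k$ is the $k$-th largest singular value. We write $W^{j:i}=W^j\cdots W^i$, with the empty product equal to $I$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms. In a hypothesis, the constant in $\Omega$ is sufficiently large.

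### 3.2 Problem Setup

As in [1, 2], the data are realizable and $X\in\mathbb R^{d_x\times r}$ has full column rank. For $\kappa\ge2$ and $\omega\ge1$, let $\mathcal D(\kappa,\omega)$ be the set of pairs $(X,Y)$ with

$$\kappa^{-1}I\preceq X^\top X\preceq I,\qquad Y=W^*X\in\mathbb R^{d\times r},\qquad \|W^*\|\le\omega .$$

The loss is $\ell=\frac12\|E\|_F^2$, where $E=U-Y$ and $U$ is the output of one of the following networks of width $m$.

- **Deep fully-connected linear neural network.** Here $U=(m^{L-1}d)^{-1/2}W^{L:1}X$, and the layers start as independent standard Gaussian matrices.
- **Deep linear ResNet.** Here $U=B(I+W^L)\cdots(I+W^1)AX$. The matrices $A\in\mathbb R^{m\times d_x}$ and $B\in\mathbb R^{d\times m}$ are independent, standard Gaussian and untrained. Every $W^l$ starts at zero.

A *momentum method* is an iteration

$$W^l_t=W^l_0-\sum_{s<t}h^l_{t,s}\,\nabla_l\ell(W_s),\qquad l=1,\dots,L. \tag{1}$$

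The real numbers $h^l_{t,s}$ may depend on the dimensions and on $\kappa,\omega,\epsilon,\delta$. They may not depend on the data or on the random initialization. GD, heavy ball and NAG with any predetermined schedule have this form.

For $\epsilon,\delta\in(0,1/2]$, a method *succeeds in $T$ iterations* if, for every dataset in $\mathcal D(\kappa,\omega)$,

$$\Pr\big(\|E_T\|_F\le\epsilon\|E_0\|_F\big)\ge1-\delta .$$

Throughout, $\Lambda=\log(m\kappa\omega/\delta)$ and $q=\lceil r/d\rceil$.

## 4 Theoretical results

The upper bounds are proved in three steps.

1. Finite differences of the gradients of the last two layers give three exact matrix products.
2. These products build a nearly orthonormal block Krylov basis, $d$ directions at a time. The random initialization keeps each new block far from singular, so normalizing it takes $O(\Lambda)$ iterations.
3. Layer $L-1$ stores the basis as a preconditioner for layer $L$. The remaining problem has constant condition number.

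### 4.1 Deep fully-connected linear neural network

Freeze layers $1,\dots,L-2$ and put

$$H=m^{-(L-2)/2}W_0^{L-2:1}X,\quad F=m^{-1/2}W^{L-1}H,\quad C=d^{-1/2}W^L,\quad M=I_d,\quad N=H^\top H .$$

Then $U=CF$. We carry $M$ along because it is nontrivial for ResNets. Define

$$K=F_0^\top F_0,\qquad D=K^{-1}N^2K^{-1},\qquad \Psi(V,R)=M^4VRDR .$$

A *buffer* is a fixed linear combination of past gradients of one layer.

- A buffer of layer $L$ *holds* $V\in\mathbb R^{d\times r}$ if adding it to $W^L$ shifts $C$ by $VK^{-2}F_0^\top$.
- A buffer of layer $L-1$ *holds* a symmetric $R\in\mathbb R^{r\times r}$ if adding it to $W^{L-1}$ shifts $F$ by $F_0K^{-2}RK^{-1}N$.

These encodings are linear. They serve only the analysis: the method never inverts a matrix.

**Lemma 1.** *A fixed multiple of the first gradient holds $ME_0K^2$. From buffers holding $V$ and $R$, one obtains in $O(1)$ iterations a buffer holding any of*

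$$MVK,\qquad V^\top V,\qquad \Psi(V,R),\qquad \Psi(V+E_0K,R).$$

*The second is held in layer $L-1$ and the others in layer $L$. Adding a buffer that holds $V$ to the initial weights gives the residual $E_0+VK^{-1}$.*

Let $\mathcal K_j$ be the span of the rows of $E_0K^2,\dots,E_0K^{j+1}$. Let $\Pi_j$ be its orthogonal projector, with $\Pi_0=0$. Put

$$k_j=\min\{d,\ r-(j-1)d\},\qquad \zeta=\frac{\delta^2}{80000\,r^4m\kappa^3\omega}.$$

**Lemma 2.** *In the setting of Theorem 1, the following hold with probability at least $1-\delta$.*

*(a) $(2\kappa)^{-1}I\preceq K\preceq2I$, and $M$, $M^4$, $D$ are within $10^{-3}$ of the identity in spectral norm.*

*(b) $\zeta\le\sigma_{k_1}(E_0)\le\|E_0\|\le1/\zeta$.*

*(c) $\dim\mathcal K_j=\min\{jd,r\}$ for $j\le q$, and $\sigma_{k_{j+1}}\big(\Pi_jK(I-\Pi_j)\big)\ge\zeta$ for $1\le j<q$.*

The matrices $M$ and $D$ need not commute with the iterates. We therefore use a form of the Newton–Schulz iteration that tolerates errors of constant size.

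**Lemma 3.** *Let $p\in\{1,2\}$, $\|V\|\le1.001$ and $\|\Delta\|\le6\cdot10^{-4}$. Put*

$$\Phi=I+\tfrac1{2p}\big(I-(VV^\top)^p\big),\qquad V_+=(\Phi+\Delta)V .$$

*Then $\|\Phi+\Delta\|\le2$, $\|V_+\|\le1.001$, and $\sigma_k(V_+)\ge\min\{1.008\,\sigma_k(V),\,0.99\}$ for every $k$.*

Choose $n=O(\Lambda)$ such that $1.008^n\ge21\kappa^2/\zeta^2$ and $5^n\ge1000q$. Starting from $R_0=0$, do the following for $j=1,\dots,q$.

1. **Extend.** Set $V=\frac\zeta5ME_0K^2$ if $j=1$, and $V=\frac13MV_{j-1}K$ otherwise.
2. **Orthogonalize.** Repeat $n$ times: $V\leftarrow V-\Psi(V,R_{j-1})$.
3. **Normalize.** Repeat $n$ times: $V\leftarrow\frac54V-\frac14\Psi(V,V^\top V)$.
4. **Store.** Set $V_j=V$ and $R_j=R_{j-1}+V_j^\top V_j$.

By Lemma 1, this is a momentum method with $O(qn)$ iterations and $O(1)$ buffers.

**Lemma 4.** *On the event of Lemma 2, $\|V-\Psi(V,R_q)\|_F\le0.1\|V\|_F$ for every $V\in\mathbb R^{d\times r}$.*

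**Theorem 1.** *Let $L\ge2$ and $m=\Omega\big((L+\kappa)(r+\log\frac1\delta)+d\big)$. On the fully-connected network, some momentum method succeeds in*

$$T=O\Big(\Big\lceil\frac rd\Big\rceil\log\frac{m\kappa\omega}{\delta}+\log\frac1\epsilon\Big) \tag{2}$$

*iterations. Its coefficients can be chosen in the product form $h^l_{t,s}=\eta_lh_{t,s}$ with $\eta_l>0$.*

**Remarks.** In the product form, all layers share their momentum coefficients and differ only by a constant learning rate.

That difference can also be moved into the initialization. Choose $s_l=c\,\eta_l^{-1/2}$ with $\prod_ls_l=1$. The weights $s_lW^l_t$ compute the same function and obey (1) with the common coefficients $c^2h_{t,s}$. Thus an ordinary fixed-step method attains (2) from a Gaussian initialization with data-independent layer variances $s_l^2$.

### 4.2 Deep linear ResNet

Keep layers $1,\dots,L-2$ at zero and put

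$$F=m^{-1/2}(I+W^{L-1})AX,\quad C=m^{1/2}B(I+W^L),\quad M=BB^\top/m,\quad N=K=F_0^\top F_0 .$$

Now $D=I$ exactly, which removes $\kappa$ from the width.

**Theorem 2.** *Let $L\ge2$ and $m=\Omega(r+d+\log\frac1\delta)$. On the ResNet, some momentum method with coefficients in product form succeeds within the bound (2).*

With enough layers and outputs, a much simpler method works.

**Theorem 3.** *Let $d\ge r$, $m=\Omega(d+\log\frac1\delta)$ and $L=\Omega(\Lambda)$. For some $n=O(\Lambda)$ and predetermined positive step sizes, the following method succeeds on the ResNet in $O(\Lambda+\log\frac1\epsilon)$ iterations. Take one gradient step on each of the layers $1,\dots,n+1$ in turn, and then run GD on layer $n+2$.*

**Remarks.** Each single-layer step counts as one iteration. The first step makes the features much larger than the labels. Each of the next $n$ steps then acts on the features as a Newton–Schulz step, so layer $n+2$ receives nearly whitened data.

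### 4.3 Lower bounds

The first bound holds for every linear network, whatever its width, depth or initialization.

**Theorem 4.** *There are absolute constants $c_0,c,c'>0$ such that the following holds for $r,\kappa\ge c_0$. Suppose a randomized algorithm sees the data only through gradients of $\ell$ at $T\le\frac r{2d}-1$ adaptively chosen points, and then outputs weights with residual $E_T$. Then some dataset in $\mathcal D(\kappa,\omega)$ with $\|Y\|_F\ge\omega/\kappa$ satisfies*

$$\Pr\big(\|E_T\|_F\ge c\,e^{-c'T/\sqrt\kappa}\,\|Y\|_F\big)\ge0.9 .$$

The second bound measures how fast the degree can grow.

**Theorem 5.** *If a momentum method succeeds in $T$ iterations on either architecture, then*

$$k\ge\min\Big\{\frac{\sqrt\kappa-1}{2}\log\frac1\epsilon,\ \frac1\delta-1\Big\}$$

*holds with $k=(2L)^T$. It holds with $k=3^T$ if each iteration is a plain gradient step on one layer. It holds with $k=T$ if the network is replaced by its linearization at $W_0$.*

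**Corollary 1.** *In the setting of Theorem 1 or 2, let $T^*$ be the least number of iterations in which a momentum method succeeds.*

*(i) If $r$ and $\kappa$ exceed an absolute constant and $\epsilon\le(m\kappa)^{-3}$, then*

$$\Omega\Big(\min\Big\{\sqrt\kappa\log\tfrac1\epsilon,\ \tfrac rd\Big\}\Big)\le T^*\le O\Big(\min\Big\{\sqrt\kappa\log\tfrac1\epsilon,\ \big\lceil\tfrac rd\big\rceil\Lambda+\log\tfrac1\epsilon\Big\}\Big).$$

*(ii) If $r=O(d)$, $L$ is fixed, $\delta=1/\kappa$, and $m,\omega,1/\epsilon$ are bounded by a fixed power of $\kappa$, then $T^*=\Theta(\log\kappa)$.*

Table 1 compares the guarantees. Logarithms are omitted.

| Method | Iterations | Power of $\kappa$ in the width, fully-connected | Power of $\kappa$ in the width, ResNet |
|---|---|---|---|
| GD [2, 3] | $\kappa$ | 3 | 2 |
| NAG [1] | $\sqrt\kappa$ | 5 | 5 |
| This paper | $\min\{\sqrt\kappa,\lceil r/d\rceil\}$ | 1 | 0 |
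| Lower bound | $\min\{\sqrt\kappa,\lceil r/d\rceil\}$ | any | any |

**Remarks.** Take $\delta=1/\kappa$. Theorem 5 shows that the order $\log\kappa$ in Theorem 3 is optimal among single-layer gradient steps, at every depth. It also shows that the linearized network needs $\Omega(\sqrt\kappa)$ iterations, even with layer-wise coefficients. The speed-up therefore comes from the interaction between layers.

## 5 Conclusion and future work

The iteration complexity of momentum methods on deep linear networks is $\tilde\Theta(\min\{\sqrt\kappa,\lceil r/d\rceil\})$. The rate of NAG is optimal when the data rank is large compared with the number of outputs, and can be exponentially improved when the two are comparable.

Our methods locate this limit and are not proposed for practical use. They are analyzed in exact arithmetic, and their intermediate losses can be large. Those of Theorems 1 and 2 also use signed coefficients.

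Three questions remain open:

- Can the factor $\Lambda$ multiplying $r/d$ be removed?
- Does a single momentum buffer suffice for (2)?
- Is (2) attainable with equal learning rates and equal layer variances at once?

## Appendix A. Deep fully-connected linear neural network

The probabilistic facts used below are collected in Appendix D.

### A.1 Proof of Lemma 1

Up to fixed positive factors, adding $\nabla_L\ell$ to $W^L$ shifts $C$ by $g$, and adding $\nabla_{L-1}\ell$ to $W^{L-1}$ shifts $F$ by $f$, where

$$g(C,F)=M(CF-Y)F^\top,\qquad f(C,F)=C^\top(CF-Y)N. \tag{3}$$

In particular, $g(C_0,F_0)=ME_0F_0^\top$ encodes $ME_0K^2$.

Let $Z=VK^{-2}F_0^\top$ and $Q=F_0K^{-2}RK^{-1}N$ be the shifts produced by the two buffers. Put $u(F)=g(C_0+Z,F)-g(C_0,F)=MZFF^\top$. Then

$$u(F_0)=(MVK)\,K^{-2}F_0^\top, \tag{4}$$

$$\tfrac12\big[f(C_0+Z,F_0)+f(C_0-Z,F_0)\big]-f(C_0,F_0)=Z^\top ZF_0N=F_0K^{-2}(V^\top V)K^{-1}N, \tag{5}$$

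$$\tfrac12\big[u(F_0+Q)+u(F_0-Q)\big]-u(F_0)=MZQQ^\top=(MVK^{-3}RDR)\,K^{-2}F_0^\top. \tag{6}$$

Each left side combines at most six gradients, all taken at points of the form (1). Equations (4) and (5) give $MVK$ and $V^\top V$. Three uses of (4) followed by (6) give $\Psi(V,R)$.

We can also form $M(V+E_0K)K=MVK+ME_0K^2$. Two uses of (4) followed by (6) turn it into $\Psi(V+E_0K,R)$. Finally, $(C_0+Z)F_0-Y=E_0+VK^{-1}$. ∎

### A.2 Proof of Lemma 2

We use fewer than ten events, each failing with probability at most $\delta/10$.

**(a)** We first control $H$ by the moment argument of [2]. For a unit vector $v$, the quantity $\|m^{-(L-2)/2}W_0^{L-2:1}v\|^2$ is a product of $L-2$ independent copies of $\chi^2_m/m$. The exact moments give $\mathbb E(\chi^2_m/m)^{\pm s}\le e^{4s^2/m}$ for integers $1\le s\le m/4$.

Take $s=\lfloor m/(80L)\rfloor$. By Markov's inequality, the product lies in $[e^{-0.1},e^{0.1}]$ except with probability $2e^{-s/20}$. A union bound over a $1/4$-net of the unit sphere of the column space of $X$, of size at most $9^r$, yields

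$$\tfrac34X^\top X\preceq K_H\preceq\tfrac54X^\top X,\qquad K_H:=H^\top H. \tag{7}$$

Next,

$$F_0=m^{-1/2}\Gamma H,\qquad C_0=\alpha G_0,\qquad m^{-1/2}\le\alpha\le m^{1/2}, \tag{8}$$

where $\Gamma$ and $G_0$ are standard Gaussian and $\Gamma,G_0,H$ are independent. By Lemma 5(i),

$$K=K_H^{1/2}(I+\Delta)K_H^{1/2},\qquad \|\Delta\|=O\Big(\sqrt{(r+\log(1/\delta))/m}\Big).$$

This gives the bounds on $K$.

Since $N=K_H$, we have $NK^{-1}=K_H^{1/2}(I+\Delta)^{-1}K_H^{-1/2}$. Hence $\|NK^{-1}-I\|\le2\sqrt{2\kappa}\,\|\Delta\|$. The width assumption then puts $D=(NK^{-1})^\top(NK^{-1})$ within $10^{-3}$ of $I$.

**(b)** Put $x=\delta/(50r^2)$. Given $F_0$, we can write $E_0=(\alpha G-YK^{-1/2})K^{1/2}$ with $G$ a standard Gaussian $d\times r$ matrix. Lemma 5(iii) gives $\sigma_{k_1}(E_0)\ge\alpha x/\sqrt{2\kappa}\ge\zeta$. Lemma 5(i) gives $\|G\|\le\sqrt m$, so $\|E_0\|\le\sqrt2\,m+\omega\le1/\zeta$.

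**(c)** If $q=1$, this follows from (b). Assume $d<r$.

Condition on an $H$ satisfying (7), on $C_0$, and on the projection of the columns of $\Gamma$ onto the row space of $C_0$. Then $E_0$ is known, and $K$ is a known matrix plus a Wishart matrix with law $\mathcal W(m-d,K_H/m)$. Moreover $K_H/m\succeq\psi I$ for $\psi=1/(2m\kappa)$.

Let $\mathcal K'_j$ be the span of the rows of $E_0,\dots,E_0K^{j-1}$, with $\mathcal K'_0=\{0\}$. We reveal $K$ in stages. At the start of stage $j<q$ we maintain two properties.

- The spaces $\mathcal K'_i$ for $i\le j$ are known and have dimension $id$.
- The compression of $K$ to $(\mathcal K'_{j-1})^\perp$ is a known matrix plus $S\sim\mathcal W(m-jd,\Sigma)$, for a known $\Sigma\succeq\psi I$.

Both hold almost surely for $j=1$. At stage $j$, split $(\mathcal K'_{j-1})^\perp$ into $\mathcal K'_j\ominus\mathcal K'_{j-1}$ and $(\mathcal K'_j)^\perp$. In the notation of Lemma 6, reveal $S_{11}$ and then $G$. The off-diagonal block of $K$ has size $(r-jd)\times d$ and equals

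$$\Sigma_{22\cdot1}^{1/2}\,(Z+G)\,S_{11}^{1/2},$$

where $Z$ is known before $G$ is revealed. This block has full rank almost surely, and its range is $\mathcal K'_{j+1}\ominus\mathcal K'_j$. The block $S_{22}$ is now a known matrix plus the independent Wishart matrix $S_{22\cdot1}$. Since $\Sigma_{11},\Sigma_{22\cdot1}\succeq\psi I$, both properties pass to the next stage.

Apply Lemma 5(iii) to $Z+G$ and to the Gaussian factor of $S_{11}$. Except with probability $4.7\sqrt r\,x$, the $k_{j+1}$-th singular value of the off-diagonal block is at least $\psi x^2$. These failure probabilities sum to at most $\delta/10$.

So $\mathcal K'_j$ has a subspace of dimension $k_{j+1}$ on which $\operatorname{dist}(yK,\mathcal K'_j)\ge\psi x^2\|y\|$. Now $\mathcal K_j=\mathcal K'_jK^2$, and $K$ has condition number at most $4\kappa$. On that subspace,

$$\operatorname{dist}(yK^3,\mathcal K_j)\ge(4\kappa)^{-2}\psi x^2\|yK^2\|\ge\zeta\|yK^2\| .$$

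The max–min characterization of singular values gives (c). ∎

### A.3 Proof of Lemma 3

We have $0.998I\preceq\Phi\preceq1.5I$. Thus $\|\Phi+\Delta\|\le2$ and $\|\Delta\Phi^{-1}\|\le10^{-3}$. Since $V_+=(I+\Delta\Phi^{-1})\Phi V$, the singular values of $V_+$ are within factors $1\pm10^{-3}$ of those of $\Phi V$.

The singular values of $\Phi V$ are the numbers $\phi(\sigma_i(V))$, where

$$\phi(s)=s\Big(1+\frac{1-s^{2p}}{2p}\Big).$$

This function is concave for $s\ge0$ and has maximum $\phi(1)=1$. Hence $\|V_+\|\le1.001$.

Let $s=\min\{\sigma_k(V),0.99\}$. The largest $k$ singular values of $V$ lie in $[s,1.001]$. At the endpoints, $\phi(s)\ge1.0098s$ and $\phi(1.001)\ge0.999$. By concavity, $\sigma_k(V_+)\ge0.999\min\{1.0098s,0.999\}$, which implies the claim. ∎

### A.4 Proof of Lemma 4

We prove by induction on $j$ that

$$V_j=V_j\Pi_j,\qquad\|V_j\|\le1.001,\qquad\|V_j\Pi_{j-1}\|\le5^{-n},\qquad\sigma_{k_j}(V_j)\ge0.99. \tag{9}$$

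Suppose (9) holds for all indices up to $j$, where $j\ge0$. Put $\bar V_i=V_i(\Pi_i-\Pi_{i-1})$. It has exactly $k_i$ nonzero singular values, and they lie in $[0.989,1.001]$. The row spaces of the $\bar V_i$ are mutually orthogonal, so

$$\|R_j-\Pi_j\|\le\Big\|\sum_{i\le j}\bar V_i^\top\bar V_i-\Pi_j\Big\|+3q\,5^{-n}\le0.022+0.003 .$$

Also $R_j=\Pi_jR_j\Pi_j$. By Lemma 2(a), $\|R_jDR_j-\Pi_j\|\le0.06$. For every $V$, in both the spectral and the Frobenius norm, it follows that

$$\Psi(V,R_j)=\Psi(V,R_j)\Pi_j,\qquad\|V\Pi_j-\Psi(V,R_j)\|\le0.1\|V\Pi_j\|. \tag{10}$$

Now let $j<q$ and consider block $j+1$.

*Extension.* After this step $V=V\Pi_{j+1}$ and $\|V\|\le1$. We claim that

$$\sigma_{k_{j+1}}\big(V(I-\Pi_j)\big)\ge\frac{\zeta^2}{21\kappa^2}. \tag{11}$$

For $j=0$ this follows from Lemma 2(a,b). For $j\ge1$ we have $\Pi_{j-1}K(I-\Pi_j)=0$, so

$$V(I-\Pi_j)=\tfrac13M\bar V_j\cdot\Pi_jK(I-\Pi_j).$$

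The columns of the last factor lie in $\mathcal K_j\ominus\mathcal K_{j-1}$, where $\bar V_j$ has singular values at least $0.989$. Lemma 2(c) gives the lower bound $\zeta/4$, which implies (11).

*Orthogonalization.* By (10), this step preserves $V=V\Pi_{j+1}$, leaves $V(I-\Pi_j)$ unchanged, and ends with $\|V\Pi_j\|\le10^{-n}$. In particular $\|V\|\le1.001$, and $\sigma_{k_{j+1}}(V)$ is at least the right side of (11).

*Normalization.* Each update has the form of Lemma 3 with $p=2$ and

$$\Delta=\tfrac14\big((VV^\top)^2-M^4VV^\top VDV^\top\big),\qquad\|\Delta\|\le\tfrac14(1.001)^4(2.001\cdot10^{-3})\le6\cdot10^{-4}.$$

After $n$ updates, $\|V\|\le1.001$ and $\sigma_{k_{j+1}}(V)\ge0.99$. Every update multiplies $V$ on the left by a matrix of norm at most $2$. So the rows stay in $\mathcal K_{j+1}$, and $\|V\Pi_j\|\le2^n10^{-n}$.

This proves (9) for $j+1$. Since $\Pi_q=I$, the lemma is (10) with $j=q$. ∎

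### A.5 Proof of Theorem 1

**Convergence.** After building $R_q$, start from $V=0$ and repeat

$$V\leftarrow V-\Psi(V+E_0K,R_q).$$

By Lemma 4, each repetition divides $\|V+E_0K\|_F$ by at least $10$. After $k$ repetitions, add the buffer holding $V$ to the initial weights. By Lemma 1 the residual is $(V+E_0K)K^{-1}$, whose Frobenius norm is at most $4\kappa\,10^{-k}\|E_0\|_F$. Taking $k=O(\log(\kappa/\epsilon))$ gives (2).

**Product form.** Fix the finite program above for the parameters $\epsilon/2$ and $\delta/2$. For $\tau\in(0,1)$, let

$$\eta_L=1,\qquad\eta_{L-1}=\tau,\qquad\eta_l=\tau^2\quad(l<L-1).$$

Run the program with buffers that are full parameter vectors. Replace each single-layer gradient by the vector $(\eta_l\nabla_l\ell)_{l\le L}$, and divide the result of (5) by $\tau$. The resulting method has coefficients in product form.

Extend the original buffers by zero to the other layers. We claim that, as $\tau\to0$:

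- a buffer that originally belonged to layer $L$ changes by $O(\tau)$ in every layer;
- a buffer that originally belonged to layer $L-1$ changes by $O(\tau)$ in layers below $L$, and by $O(1)$ in layer $L$.

The claim holds for the first gradient and is preserved by linear combinations. Gradients are polynomials in the weights, so (4) preserves it too. For the other two operations we use that $\nabla_L\ell$ is affine in $W^L$.

In (5), the component in layer $L-1$ is correct up to $O(\tau)$, and the lower components are $O(\tau^2)/\tau$. The second difference of $\nabla_L\ell$ along the original buffer is zero. The component in layer $L$ is therefore $O(\tau)/\tau$.

In (6), the components below layer $L$ are $O(\tau)$. The component in layer $L$ is a combination of first differences of $\nabla_L\ell$, along a direction that lies in layer $L$ up to $O(\tau)$. Such differences depend on the value of $W^L$ at the base point only up to $O(\tau)$. The $O(1)$ error in the other buffer is therefore harmless. This proves the claim.

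The final weights thus change by $O(\tau)$. Here the implied constant depends on the program, but it is uniform over $\mathcal D(\kappa,\omega)$ and over any bounded set of initializations. Choose such a set of probability at least $1-\delta/2$. Lemma 2(b) bounds $\|E_0\|_F$ below by a fixed positive number. A sufficiently small fixed $\tau$ therefore changes the final residual by at most $\frac\epsilon2\|E_0\|_F$. ∎

## Appendix B. Deep linear ResNet

### B.1 Proof of Theorem 2

We have $\nabla_L\ell=m^{1/2}B^\top EF^\top$ and $\nabla_{L-1}\ell=C^\top EF_0^\top$. Adding them to the weights shifts $C$ by $m^2MEF^\top$ and $F$ by $C^\top EK$. So (3) holds, and Lemma 1 follows.

Equations (7) and (8) hold with $H=X$, $\Gamma=A$, $G_0=B$ and $\alpha=\sqrt m$. In Section A.2, the bounds on $K$ and parts (b) and (c) use only these equations and $m=\Omega(r+d+\log\frac1\delta)$. Here $D=I$, and Lemma 5(i) applied to $B^\top$ gives the bounds on $M$ and $M^4$. Thus Lemma 2 holds.

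Sections A.4 and A.5 now apply unchanged. ∎

### B.2 Proof of Theorem 3

Work on the event of Lemma 2, as established in Section B.1. Choose $n=O(\Lambda)$ with $1.008^n\ge7\kappa/\zeta^2$. The depth assumption gives $L\ge n+2$.

Let $Z_0=AX$, and let $Z_l=(I+W^l)Z_{l-1}$ be the features after layer $l$ has been updated. When layer $l+1$ is updated, it and all higher layers are still zero. A step of size $\eta_{l+1}$ therefore gives

$$Z_{l+1}=Z_l-\eta_{l+1}B^\top(BZ_l-Y)Z_l^\top Z_l .$$

Set

$$\rho=10^3\cdot12^n(2\sqrt m+3\omega),\quad a_l=\rho\,(2/3)^{l-1},\quad\eta_1=\frac{\rho\zeta}{3m^{3/2}},\quad\eta_{l+1}=\frac1{3ma_l^2}\quad(1\le l\le n).$$

The rescaled features $V_l=Z_l/a_l$ satisfy

$$V_1=-\frac{\zeta}{3\sqrt m}B^\top E_0K+\frac{Z_0}\rho,\qquad V_{l+1}=\frac32V_l-\frac{B^\top B}{2m}V_lV_l^\top V_l+\frac{B^\top YV_l^\top V_l}{2ma_l}.$$

Define $\bar V_l$ by dropping the last term of each equation. Then $\|\bar V_1\|\le1$, and $\sigma_r(\bar V_1)\ge\zeta^2/(7\kappa)$ because $d\ge r$.

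The columns of every $\bar V_l$ lie in the range of $B^\top$, where $B^\top B/m$ is within $10^{-3}$ of the identity. So Lemma 3 applies with $p=1$ and $\Delta=\frac12(I-B^\top B/m)\bar V_l\bar V_l^\top$. All $r$ singular values of $\bar V_{n+1}$ lie in $[0.99,1.001]$.

On the ball $\|V\|\le2$, the map defining $\bar V_{l+1}$ is $8$-Lipschitz. The dropped terms have norms at most $2\sqrt m/\rho$ and $3\omega(3/2)^n/\rho$, respectively. By induction, for $l\le n+1$,

$$\|V_l-\bar V_l\|\le12^n(2\sqrt m+3\omega)/\rho=10^{-3}.$$

Now run GD on layer $n+2$ with step size $1/(ma_{n+1}^2)$. The residual evolves as

$$E\leftarrow E-MEV_{n+1}^\top V_{n+1},$$

so each step divides its Frobenius norm by at least $10$. At the start of this phase the norm is at most $\sqrt r\,(2\sqrt m\rho+\omega)=e^{O(\Lambda)}$, while $\|E_0\|_F\ge\zeta$. Hence $O(\Lambda+\log\frac1\epsilon)$ steps suffice. ∎

## Appendix C. Lower bounds

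### C.1 Proof of Theorem 4

**The instance.** By padding with zeros we may assume $d_x=r$. Let $S\sim\mathcal W(\nu,I_r)$ with $\nu=r+\lceil c_1r/\sqrt\kappa\rceil$, where $c_1$ is a large absolute constant. For large $c_0$ we have $\nu\le2r$. Fix a unit vector $b$ and set

$$\hat S=\frac S{9\nu},\qquad X=\hat S^{1/2},\qquad W^*=\frac\omega\kappa\,e_1b^\top\hat S^{-1}.$$

By Lemma 5(i,ii), $\kappa^{-1}I\preceq\hat S\preceq I$ with probability at least $0.97$. On this event the dataset lies in $\mathcal D(\kappa,\omega)$ and $\|Y\|_F\ge\omega/\kappa$.

**What the algorithm sees.** Write the output of the network as $PX$. The gradient of the loss with respect to $P$ is $P\hat S-\frac\omega\kappa e_1b^\top$. By the chain rule, one iteration reveals no more than the products of $S$ with the $d$ rows of $P$.

Fix the internal randomness of the algorithm, including the initialization. Add a final round that queries the rows of its output. Pad each round so that the span $\mathcal S_j$ of the queries after round $j$ has dimension exactly $jd$. Note that $(T+1)d\le r/2$.

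Partition $S$ and $b=(b_{(1)},b_{(2)})$ along $\mathcal S_j\oplus\mathcal S_j^\perp$. Define

$$S_j=S_{22\cdot1},\qquad b_j=b_{(2)}-S_{21}S_{11}^{-1}b_{(1)},$$

with $S_0=S$ and $b_0=b$. After round $j$, the vector $b_j$ and the matrix $S_{22}-S_j$ are known. The next round therefore reveals the first $d$ columns of $S_j$ in a known orthonormal basis.

Block eliminations compose, so $(S_{j+1},b_{j+1})$ is obtained from $(S_j,b_j)$ by the same formulas. By Lemma 6 and induction, $S_j\sim\mathcal W(\nu-jd,I)$ conditionally on the first $j$ rounds.

**The vector $b_j$ shrinks slowly.** Write $b_j=(u,v)$ in the basis of round $j+1$, and let $k=r-(j+1)d\ge r/2$. By Lemma 6,

$$b_{j+1}=v+\|u\|\,Q^{-1/2}z,$$

where $z\sim\mathcal N(0,I_k)$ and $Q\sim\chi^2_{k+\nu-r+1}$ are independent of each other and of the past. Lemma 7 and the convexity of $1/x$ give

$$\mathbb E\big[\|b_{j+1}\|^{-2}\mid Q,\text{past}\big]\le\frac1{\|v\|^2+\|u\|^2(k-4)/Q}\le\frac{\|v\|^2+\|u\|^2Q/(k-4)}{\|b_j\|^4}.$$

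Since $k-4\ge r/4$, averaging over $Q$ gives

$$\mathbb E\big[\|b_{j+1}\|^{-2}\mid\text{past}\big]\le\Big(1+\frac{\nu-r+5}{k-4}\Big)\|b_j\|^{-2}\le\Big(1+\frac{4c_1}{\sqrt\kappa}+\frac{24}r\Big)\|b_j\|^{-2}.$$

By Markov's inequality, with probability at least $0.99$,

$$\|b_{T+1}\|^2\ge10^{-2}\exp\big(-12-4c_1(T+1)/\sqrt\kappa\big).$$

**The residual.** The first row of the output matrix $P$ lies in $\mathcal S_{T+1}$. Minimizing its error over that subspace and using the block inverse formula gives

$$\frac{\|E_T\|_F^2}{\|Y\|_F^2}\ge\frac{b^\top S^{-1}b-b_{(1)}^\top S_{11}^{-1}b_{(1)}}{b^\top S^{-1}b}=\frac{b_{T+1}^\top S_{T+1}^{-1}b_{T+1}}{b^\top S^{-1}b}=\|b_{T+1}\|^2\,\frac{Q_0}{Q_1}.$$

By Lemma 6, both $Q_0$ and $Q_1$ have the law $\chi^2_{\nu-r+1}$. Each lies within absolute constant factors of $\nu-r+1$ with probability at least $0.99$.

With probability at least $0.94$ over $S$ and the algorithm, the dataset is therefore admissible and the claimed inequality holds. Averaging over $S$ gives a fixed admissible dataset for which it holds with probability at least $0.9$. ∎

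### C.2 Proof of Theorem 5

Fix $X_0$ with orthonormal columns. Take $X=\sqrt\lambda X_0$ and $Y=0$, which lies in $\mathcal D(\kappa,\omega)$ for $\lambda\in[1/\kappa,1]$.

The gradient $\nabla_l\ell$ is $\lambda$ times a polynomial of degree at most $1$ in $W^l$ and at most $2$ in each other layer. For a fixed initialization, the iterates are thus polynomials in $\lambda$ that equal $W_0$ at $\lambda=0$. The end-to-end matrix $P_T(\lambda)$ has degree at most $k$ in each of the three cases.

- In general, let $e_t$ be the largest degree of a layer up to time $t$. Then $e_{t+1}\le(2L-1)e_t+1$, so $\deg P_T\le Le_T\le(2L)^T$.
- For single-layer steps, the sum $e_t$ of the layer degrees satisfies $e_{t+1}\le3e_t+1$, so $\deg P_T\le3^T$.
- For the linearized network, each iteration raises the degree by at most one.

Suppose $k<1/\delta-1$. Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the Chebyshev polynomial $\mathcal T_k$, shifted to $[1/\kappa,1]$. By a union bound, some initialization with $P_0X_0\ne0$ reaches relative error $\epsilon$ at all $k+1$ points. For this initialization put

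$$p(\lambda)=\frac{\langle P_T(\lambda)X_0,\ P_0X_0\rangle}{\|P_0X_0\|_F^2}.$$

Then $p(0)=1$ and $|p(\lambda_i)|\le\epsilon$ for every $i$. The Lagrange basis polynomials for these nodes alternate in sign at $0$, so the sum of their absolute values there is $\mathcal T_k(\frac{\kappa+1}{\kappa-1})$. Hence

$$1\le\epsilon\,\mathcal T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\epsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k\le\epsilon\,e^{2k/(\sqrt\kappa-1)}.$$

Taking logarithms completes the proof. ∎

### C.3 Proof of Corollary 1

**(i)** Theorems 1 and 2 give one upper bound. For the other, train only layer $L$. A gradient step acts as $E\leftarrow E-\eta MEK$, and the symmetric operator $E\mapsto MEK$ has spectrum in $[1/(3\kappa),3]$. Chebyshev step sizes therefore succeed in $O(\sqrt\kappa\log\frac1\epsilon)$ iterations.

For the lower bound, a successful method has $T\ge1$. If $T>\frac r{2d}-1$, then $T\ge\frac r{4d}$.

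Otherwise take the dataset of Theorem 4. For both architectures $\mathbb E\|U_0\|_F^2\le m^3$. Since $\|Y\|_F\ge1/\kappa$, with probability at least $0.9$ we have

$$\|E_0\|_F\le5m^{3/2}\kappa\|Y\|_F\le5\epsilon^{-1/2}\|Y\|_F .$$

This event, the event of Theorem 4 and the success event have a common point. So $c\,e^{-c'T/\sqrt\kappa}\le5\epsilon^{1/2}$, which gives $T=\Omega(\sqrt\kappa\log\frac1\epsilon)$.

**(ii)** The bound (2) is $O(\log\kappa)$, and Theorem 5 gives $(2L)^T=\Omega(\sqrt\kappa)$. ∎

## Appendix D. Supporting Lemmas

**Lemma 5.** *Let $G$ be a standard Gaussian $a\times b$ matrix with $a\ge b$, and let $x>0$.*

*(i) [19] With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt b+x$ of $\sqrt a$.*

*(ii) [20] For absolute constants $c_2,c_3>0$,*
$$\Pr\big(\sigma_b(G)\le x(\sqrt a-\sqrt{b-1})\big)\le(c_2x)^{a-b+1}+e^{-c_3a}.$$

*(iii) [21] For every fixed matrix $Z$, $\Pr\big(\sigma_b(Z+G)\le x\big)\le2.35\sqrt b\,x$.*

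Part (iii) is stated in [21] for square matrices. The rectangular case follows by deleting rows, and wide matrices are handled by transposing.

We write $\mathcal W(\nu,\Sigma)$ for the law of $\sum_{i=1}^\nu z_iz_i^\top$ with independent $z_i\sim\mathcal N(0,\Sigma)$. For a partitioned matrix, $S_{22\cdot1}=S_{22}-S_{21}S_{11}^{-1}S_{12}$.

**Lemma 6** ([22], Section 3.2). *Let $S\sim\mathcal W(\nu,\Sigma)$ have size $p\le\nu$, with $\Sigma\succ0$ and $S_{11}$ of size $k$. Then*

$$S_{11}\sim\mathcal W(\nu,\Sigma_{11}),\qquad S_{21}=\Sigma_{21}\Sigma_{11}^{-1}S_{11}+\Sigma_{22\cdot1}^{1/2}GS_{11}^{1/2},\qquad S_{22\cdot1}\sim\mathcal W(\nu-k,\Sigma_{22\cdot1}),$$

*where $G$ is standard Gaussian and $S_{11},G,S_{22\cdot1}$ are independent. If $\Sigma=I$ and $b\ne0$ is fixed, then $\|b\|^2/(b^\top S^{-1}b)\sim\chi^2_{\nu-p+1}$.*

The last lemma is a standard inverse-moment bound.

**Lemma 7.** *If $z\sim\mathcal N(v,\sigma^2I_k)$ and $k\ge5$, then $\mathbb E\|z\|^{-2}\le\big(\|v\|^2+(k-4)\sigma^2\big)^{-1}$.*

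*Proof.* The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Then $\|z\|^2\sim\chi^2_{k+2J}$, where $J$ is Poisson with mean $\|v\|^2/2$. Thus $\mu:=\mathbb E\|z\|^{-2}=\mathbb E(k-2+2J)^{-1}$. The Poisson identity $\mathbb E[2J\,h(J)]=\|v\|^2\,\mathbb E\,h(J+1)$ gives

$$1=\mathbb E\frac{k-4}{k-4+2J}+\mathbb E\frac{2J}{k-4+2J}\ge(k-4)\mu+\|v\|^2\mu .$$

Rearranging proves the lemma. ∎
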